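\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\lrk}{lrk}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
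\numberwithin{equation}{section}

\usepackage{hyperref}
\title{\bf Network-Respecting Realizations of Nearly Least Order for Tree-Like Linear Systems with Random Actuators and Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many hidden modes of a networked linear time-invariant (LTI) system can be removed without destroying the network.
We allow invertible rational transformations inside single subsystems and single links.
They preserve the interconnection pattern and the transfer matrix, and they produce subsystems in polynomial (differential-algebraic) form.
For every network with rational data, we compute the least attainable order in polynomial time by maximizing the violation in King's criterion for a quiver representation.
Our main theorem compares this order with the McMillan degree, the least order of an unstructured realization.
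They are equal on forests.
If the network has $n$ states and girth at least $g$, and each state variable is actuated, and likewise sensed, independently with probability $p$, then they differ by at most $18n/(p(g-1))$ in expectation.
The bound holds for arbitrary matrices, vertex degrees, and subsystem dimensions.
Under the same assumptions, and without two-way links, it follows that the Kalman rank at any fixed nonzero arc gains is within this expected distance of its generic value.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Kalman decomposition of an LTI system locates the modes that cannot be controlled or cannot be observed.
It also removes them, and what remains is a realization of the transfer matrix of least possible order, the \emph{McMillan degree}.
For a \emph{networked} LTI system this reduction has a price: it mixes the states of different subsystems, and the reduced system is in general no longer a network.

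Murota and Soma~\cite{MS26}, building on Bader~\cite{Bad08}, used semistability of quiver representations to define a Kalman-type decomposition that changes coordinates only inside subsystems.
Their network-respecting controllability and observability are necessary for the classical properties, but they are not sufficient.
Their own example is a tree with three vertices on which an uncontrollable mode is missed, so on a union of copies of it a constant fraction of all modes is missed.

This leaves a basic question: how much of the classical reduction can be carried out by operations that respect the network?

\subsection{Our contributions}
We show that, for a suitable class of local operations, the answer is ``all of it'' on forests and ``almost all of it'' on tree-like networks with randomly placed actuators and sensors.

\paragraph{Local transformations.}
We replace the constant changes of basis in \cite{MS26} by block-diagonal transformations over $\R(s)$, acting separately on variables and on equations.
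The transformed system must have polynomial coefficients.
It has the same interconnection pattern and the same transfer matrix, but its order may be smaller.
Let $\nu$ be the least order obtained in this way.
For an arbitrary network, least order is characterized by a controllability condition and an observability condition (Lemma~\ref{lem:kalman}).
For rational data, an optimal transformation can be found in deterministic polynomial time (Theorem~\ref{thm:alg}).
The reduced subsystems may contain higher derivatives and algebraic equations.
Some such extension of the model is unavoidable, even on trees (Remark~\ref{rem:example}).

\paragraph{Comparison with the McMillan degree.}
Let $\mu$ be the McMillan degree and $n$ the number of states.
For a subsystem $i$, let $r_i$ be the number of dimensions that become controllable when $i$ is fully actuated, plus the number that become observable when $i$ is fully sensed.
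Our main result (Theorem~\ref{thm:main}) states that if the underlying simple graph has girth at least $g$, then
\begin{equation}\label{eq:intro}
    \mu \le \nu \le \mu + \frac{9}{g-1} \sum_i r_i .
\end{equation}
No genericity is assumed, and the inequality is tight up to the constant.
If actuators and sensors are installed at random with density $p$, the sum has expectation at most $2n/p$, so that
\[
    \Ex[\nu - \mu] \le \frac{18\, n}{p\,(g-1)} .
\]
This is $o(n)$ when $pg \to \infty$, and that condition cannot be dropped.
A small number of short cycles is allowed.
On sparse Erd\H{o}s--R\'enyi graphs with subsystems of bounded dimension, the expected difference is $O(n/(p \log n))$.

\paragraph{Exact and structural controllability.}
Structural controllability describes generic arc gains, whereas the gains in a given network may be equal or otherwise related.
The number $\nu$ does not change when a one-way arc is rescaled.
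Hence the bounds above also control the difference between the actual and the generic Kalman rank, for every fixed choice of nonzero gains on the one-way arcs (Corollary~\ref{cor:generic}).

\paragraph{Method.}
Hidden modes can occur at $\Omega(n)$ different eigenvalues, so estimates for one eigenvalue at a time cannot simply be added up.
We instead express $\mu$ exactly through the rank of one constant block matrix supported on the network (Lemma~\ref{lem:identity}).
This matrix treats all eigenvalues and Jordan chains together.
It is large, but its nonzero part is covered by $\sum_i r_i$ local rows and columns.
We compare its rank with that of its lift to the universal covering tree, which is given by King's criterion.
The optimal subrepresentation then yields the transformation.

\subsection{Related work}
Polynomial system matrices and their reduction to least order are due to Rosenbrock~\cite{Ros70}, and block-diagonal transformations of partitioned matrices were studied by Ito, Iwata, and Murota~\cite{IIM94}.
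Our description of transformations by lattices is in the spirit of Hirai's work on degrees of determinants~\cite{Hir19}.
Lessard, Kristalny, and Rantzer~\cite{LKR13} showed that a structured transfer matrix need not have a structured realization that is stabilizable and detectable; see also \cite{Ran18}.
They require explicit state-space form, and we do not address that problem.
For linear codes on cycle-free graphs, local reductions are known to reach a minimal realization~\cite{FG13}.
The forest case of our theorem is a dynamical counterpart.
We know of no earlier bound such as \eqref{eq:intro} for networks with cycles.

Structural controllability was introduced by Lin~\cite{Lin74} and applied to complex networks by Liu, Slotine, and Barab\'asi~\cite{LSB11}.
Hosoe~\cite{Hos80} determined the generic dimension of the controllable subspace.
Yuan et al.~\cite{YZD13} studied given, non-generic gains through the largest geometric multiplicity of an eigenvalue.
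That multiplicity gives the number of inputs needed for full control, but not the dimension controlled by prescribed inputs.

Our auxiliary rank estimate in Section~\ref{sec:rank} has several antecedents.
Friedman~\cite{Fri15} related the maximum excess of a sheaf on a graph, which is a maximum violation in King's criterion, to twisted Betti numbers of covers of large girth.
Kernel dimensions on the covering tree are described by the work of Linnell~\cite{Lin93} and Mai, Speicher, and Yin~\cite{MSY23}; see \cite{BGM20} for Jacobi matrices.
L\"uck approximation~\cite{Luc02,JZ19} gives convergence of ranks along covers of a fixed matrix, whereas we need an estimate that is uniform in the matrix.
Rank bounds that are uniform in the entries were proved for block design matrices in \cite{DGOS18}.
Our averaging over random actuators is related to the pinning arguments used for ranks of sparse random matrices~\cite{CEG19}.

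\paragraph{Organization of this paper.}
Section~\ref{sec:pre} fixes the notation for quiver representations and block matrices.
Section~\ref{sec:control} introduces local transformations and contains the algorithm, the main theorem, and its consequences.
Section~\ref{sec:rank} proves the auxiliary rank estimate.

\section{Preliminaries on quiver representations}\label{sec:pre}
All vector spaces are real.
A \emph{partitioned matrix} is a linear map $E \colon \bigoplus_v E(v) \to \bigoplus_u E(u)$ with blocks $E_{uv}$, where $v$ runs over the \emph{column vertices} and $u$ over the \emph{row vertices}.
We regard it as a representation of a bipartite quiver, with an arc $v \to u$ for each block that is allowed to be nonzero.
A \emph{subrepresentation} $W$ consists of subspaces with $E_{uv} W(v) \le W(u)$ for all $u, v$.
In finite dimension, put
\[
    \sigma(W) = \sum_v \dim W(v) - \sum_u \dim W(u), \qquad \delta(E) = \max_W \sigma(W).
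\]
By King's criterion~\cite{Kin94}, a square partitioned matrix is $\sigma$-semistable exactly when $\delta(E) = 0$.
The function $\sigma$ is modular, so it has a unique minimum maximizer.

\begin{lemma}\label{lem:endo}
The minimum maximizer $W$ is invariant under every endomorphism $\psi$ of the representation.
\end{lemma}
\begin{proof}
Every proper subrepresentation of $W$ has smaller weight, so every nonzero quotient of $W$ has positive weight.
The representation $(W + \psi W)/W$ is a quotient of $W$ through $\psi$, and its weight is $\sigma(W + \psi W) - \sigma(W) \le 0$.
Hence it is zero.
\end{proof}

\begin{lemma}[{\cite[Theorem~1.4]{IOS25}}; see also \cite{IQS18}]\label{lem:ios}
For a partitioned matrix with rational entries, the minimum maximizer of $\sigma$ can be found in deterministic polynomial time.
\end{lemma}

The cited theorem is stated over $\mathbb{C}$.
The minimum maximizer is unique, hence fixed by all field automorphisms, and so it is defined over $\Q$.

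Let $N = (N_0, N_1)$ be a quiver with no self-loops and no parallel arcs, and let $G$ be its underlying simple graph.
The edges of $G$ are called \emph{links}.
A link is \emph{two-way} if $N$ has both arcs between its ends, and \emph{one-way} otherwise.
Cycles and distances always refer to $G$; in particular, a two-way link is not a cycle.

A \emph{block matrix on $N$} consists of spaces $X_i, Y_i$ ($i \in N_0$) and maps $M_{ij} \colon X_j \to Y_i$, where $M_{ij} = 0$ unless $i = j$ or $N$ has an arc $j \to i$.
Its \emph{split form} $M^\flat$ is the following partitioned matrix.
For each two-way link $\{i,j\}$, introduce variables $z_{ij} \in Y_i$ and $z_{ji} \in Y_j$.
The column vertex $i^+$ carries $x_i \in X_i$ and all the $z_{ij}$.
There is a row vertex $i^-$ for each $i \in N_0$ and a row vertex $e$ for each two-way link $e = \{i,j\}$, and their rows are
\begin{align*}
    i^- &: \quad M_{ii} x_i + \sum_{j:\ \{i,j\} \text{ one-way}} M_{ij} x_j + \sum_{j:\ \{i,j\} \text{ two-way}} z_{ij} \ \in Y_i, \\
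    e &: \quad (M_{ij} x_j - z_{ij},\ M_{ji} x_i - z_{ji}) \ \in Y_i \oplus Y_j .
\end{align*}
Eliminating $z$ recovers $M$, and $M^\flat = M$ when there are no two-way links.
In finite dimension, we define the \emph{local rank} of $M$ by
\[
    \lrk M = \sum_i \dim X_i - \delta(M^\flat).
\]

\begin{lemma}\label{lem:cover}
If $X'_i \le X_i$ and $Y'_i \le Y_i$ satisfy $M_{ij} X'_j \le Y'_i$ for all $i,j$, then
$\lrk M \le \sum_i (\dim X_i/X'_i + \dim Y'_i)$.
\end{lemma}
\begin{proof}
Restrict $x_i$ to $X'_i$, each $z_{ij}$ and the row $i^-$ to $Y'_i$, and the row $e = \{i,j\}$ to $Y'_i \oplus Y'_j$.
This is a subrepresentation of $M^\flat$ of weight $\sum_i (\dim X'_i - \dim Y'_i)$.
\end{proof}

\section{Networked LTI systems and local transformations}\label{sec:control}
Section~\ref{subsec:lti} recalls the model.
Sections~\ref{subsec:local} and~\ref{subsec:alg} treat local transformations on arbitrary networks.
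Section~\ref{subsec:main} proves the main theorem, and Sections~\ref{subsec:random} and~\ref{subsec:generic} apply it.

\subsection{Preliminaries on networked LTI systems}\label{subsec:lti}
As in \cite{MS26}, a networked LTI system on $N$ is given by
\begin{equation}\label{eq:lti}
    \dot x_i = A(i) x_i + \sum_{a \in N_1:\ ha = i} V(a) x_{ta} + B(i) u_i, \qquad y_i = C(i) x_i \qquad (i \in N_0),
\end{equation}
where $x_i \in V(i) = \R^{\alpha(i)}$, and $ta$ and $ha$ are the tail and head of $a$.
The matrices $B(i)$ and $C(i)$ may be zero.
Parallel arcs can be merged, so excluding them loses nothing.
Let $n = \sum_i \alpha(i)$, and let $\tilde A, \tilde B, \tilde C$ be the aggregated matrices.
Let $\cC$ and $\cU$ be the ordinary controllable and unobservable subspaces of $\R^n$.
We call $\dim \cC$ the \emph{Kalman rank}.
The McMillan degree of $H(s) = \tilde C (sI - \tilde A)^{-1} \tilde B$ is
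\begin{equation}\label{eq:mu}
    \mu = \dim (\cC + \cU) - \dim \cU .
\end{equation}
It is the rank of the standard pairing on $\cU^\perp \times \cC$.
It is also the rank of the Hankel map, which sends a polynomial vector $u$ to $Hu$ modulo polynomial vectors.

To \emph{fully actuate} subsystem $i$ is to append an identity matrix to $B(i)$, and to \emph{fully sense} it is to do the same to $C(i)$.
Let $r_i^c$ be the increase of $\dim \cC$ when $i$ alone is fully actuated.
Let $r_i^o$ be the decrease of $\dim \cU$ when $i$ alone is fully sensed.
Put
\[
    \rho_c = \sum_i r_i^c, \qquad \rho_o = \sum_i r_i^o, \qquad \rho = \rho_c + \rho_o .
\]
If $\langle V(i) \rangle$ is the smallest $\tilde A$-invariant subspace containing $V(i)$, then $r_i^c = \dim (\cC + \langle V(i) \rangle)/\cC$.
Thus $r_i^c$ does not increase when inputs are added.
Dually, $r_i^o$ does not increase when outputs are added.

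\subsection{Local transformations}\label{subsec:local}
A \emph{partitioned system} is a triple $(T,B,C)$ of matrices over $\R[s]$ in which $T$ is square, nonsingular, and partitioned, each column of $B$ is supported in one row block, and each row of $C$ is supported in one column block.
It stands for the equations $T(d/dt)\, x = B(d/dt)\, u$ and $y = C(d/dt)\, x$.
Its transfer matrix is $C T^{-1} B$.
Its \emph{order} is $\deg \det T$, the dimension of the space of solutions with $u = 0$~\cite{Ros70}.

To the network \eqref{eq:lti} we attach the partitioned system with $T = (sI - \tilde A)^\flat$, in which $B(i)$ enters the row $i^-$ and $C(i)$ reads $x_i$.
Elimination of $z$ shows that its order is $n$ and its transfer matrix is $H$.

\begin{definition}[Local transformation]\label{def:local}
A \emph{local transformation} of $(T,B,C)$ is a pair of nonsingular block-diagonal matrices $L = \bigoplus_u L_u$ and $P = \bigoplus_v P_v$ over $\R(s)$ such that all three matrices in
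\[
    (L^{-1} T P,\ L^{-1} B,\ C P)
\]
are polynomial.
The least order of such a transformed system is denoted by $\nu$.
\end{definition}

A local transformation preserves the transfer matrix, the sizes of the blocks, and the positions of the zero blocks.

\begin{remark}\label{rem:example}
In the example of \cite{MS26}, a scalar integrator with an input drives two others through nonzero gains $a_1, a_2$.
Take $\tilde C = I$.
The system is network-respecting controllable and observable in their sense, although $\mu = 2$.
With $L = \operatorname{diag}(1,s,s)$ and $P = \operatorname{diag}(s,1,1)$ we obtain
\[
    L^{-1} \begin{bmatrix} s & 0 & 0 \\ -a_1 & s & 0 \\ -a_2 & 0 & s \end{bmatrix} P
    = \begin{bmatrix} s^2 & 0 & 0 \\ -a_1 & 1 & 0 \\ -a_2 & 0 & 1 \end{bmatrix},
\]
which has order $2$.
The two leaves now share one integrator, located at the root.
A realization of the form \eqref{eq:lti} cannot achieve this, because it needs a state at every vertex with a nonzero output.
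\end{remark}

We next describe local transformations as subrepresentations.
A \emph{lattice} in $\R(s)^k$ is an $\R[s]$-module $X = P\, \R[s]^k$ with $P$ nonsingular; equivalently, it is a finitely generated submodule of rank $k$.
Put $\deg X = -\deg \det P$.
For lattices $X' \le X$ we have $\dim X/X' = \deg X - \deg X'$, so $\deg$ is modular.

Let $\Lambda = (X,Y)$, where $X = \bigoplus_v X_v$ and $Y = \bigoplus_u Y_u$ are direct sums of lattices, one for each block.
We call $\Lambda$ \emph{admissible} if $TX \le Y$, the columns of $B$ lie in $Y$, and $CX$ consists of polynomial vectors.
The pair $(L,P)$ is a local transformation exactly when the lattices $X$ and $Y$ generated by the columns of $P$ and $L$ form an admissible pair.
The resulting order is
\begin{equation}\label{eq:ord}
    \ord \Lambda = \dim Y/TX = \deg \det T + \deg Y - \deg X .
\end{equation}
Admissible pairs are closed under sum and intersection, and
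\begin{equation}\label{eq:modular}
    \ord (\Lambda + \Lambda') + \ord (\Lambda \cap \Lambda') = \ord \Lambda + \ord \Lambda' .
\end{equation}
Let $\Lambda_0 = (X_0, Y_0)$ be the pair of all polynomial vectors, which corresponds to $L = P = I$.

\begin{definition}[Dynamic controllability and observability]
A partitioned system is \emph{dynamically controllable} if $\ord \Lambda \ge \ord \Lambda_0$ for every admissible $\Lambda \le \Lambda_0$.
It is \emph{dynamically observable} if the same holds for every admissible $\Lambda \ge \Lambda_0$.
\end{definition}

The first condition does not involve $C$, and the second does not involve $B$.
They are inequalities of King's type, namely $\sigma(\Lambda_0/\Lambda) \ge 0$ and $\sigma(\Lambda/\Lambda_0) \le 0$.
They are dual to each other: $(L,P) \mapsto (P^{-\top}, L^{-\top})$ matches the local transformations of $(T,B,C)$ with those of $(T^\top, C^\top, B^\top)$, preserves the order, and reverses inclusions.

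\begin{lemma}\label{lem:kalman}
A partitioned system has order $\nu$ if and only if it is dynamically controllable and dynamically observable.
For a network, $\mu \le \nu$.
\end{lemma}
\begin{proof}
Necessity is clear, and sufficiency follows from \eqref{eq:modular} with $\Lambda' = \Lambda_0$.
If $\Lambda$ is admissible, the Hankel map is the composition of $u \mapsto Bu \in Y/TX$ with the map induced by $CT^{-1}$.
Hence $\mu \le \dim Y/TX$.
\end{proof}

\begin{remark}
If $N$ has no directed cycles, dynamic controllability implies the controllability of \cite{MS26}.
Let $W_c$ be their controllable subrepresentation, let $\chi = \det(sI - \tilde A)$, and choose integers $h(i) \ge 0$ that strictly decrease along arcs.
Then
\[
    X_i = W_c(i)[s] + \chi^{h(i)} \R[s]^{\alpha(i)}, \qquad
    Y_i = W_c(i)[s] + \chi^{h(i)} (sI - A(i)) \R[s]^{\alpha(i)}
\]
define an admissible pair below $\Lambda_0$ of order $\sum_i \dim W_c(i)$.
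On a general network, the reduction of \cite{MS26} can be applied before ours.
\end{remark}

\subsection{Algorithm for an optimal local transformation}\label{subsec:alg}

\begin{theorem}\label{thm:alg}
Given a networked LTI system with rational matrices on an arbitrary network, one can compute $\nu$ and a local transformation attaining it in deterministic polynomial time.
\end{theorem}
\begin{proof}
Let $\chi = \det T$.
We first show that some optimal pair lies between $\chi \Lambda_0$ and $\chi^{-1} \Lambda_0$.

Among the admissible pairs above $\Lambda_0$ of least order, choose an inclusion-minimal one, $\Lambda^+$.
The quotient $W = \Lambda^+/\Lambda_0$ is a representation in finite-dimensional $\R[s]$-modules.
Its $s$-invariant subrepresentations correspond to the admissible pairs between $\Lambda_0$ and $\Lambda^+$.
By minimality and \eqref{eq:ord}, every nonzero quotient of $W$ by such a subrepresentation has positive weight.

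Let $\phi$ be an irreducible polynomial, let $W_\phi$ be the $\phi$-primary summand of $W$, and let $e$ be least with $\phi^e W_\phi = 0$.
For $0 \le j < e$, the representation $\phi^j W_\phi / \phi^{j+1} W_\phi$ is a nonzero quotient of $W$.
Its dimensions are multiples of $\deg \phi$, so its weight is at least $\deg \phi$.
Thus $\sigma(W_\phi) \ge e \deg \phi$, and the map induced by $T$ on $W_\phi$ has a kernel of at least this dimension.
That kernel lies in the $\phi$-primary part of $T^{-1} Y_0 / X_0 \cong Y_0 / T X_0$, whose dimension is $\deg \phi$ times the multiplicity of $\phi$ in $\chi$.
Hence $\phi^e$ divides $\chi$.
This proves $\Lambda^+ \le \chi^{-1} \Lambda_0$.
By duality, among the admissible pairs below $\Lambda_0$ there is one of least order, $\Lambda^-$, with $\Lambda^- \ge \chi \Lambda_0$.

Now let $\Lambda$ be optimal.
Since $\ord(\Lambda + \Lambda^+) \ge \ord \Lambda^+$, equation \eqref{eq:modular} shows that $\Lambda \cap \Lambda^+$ is optimal.
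In the same way $(\Lambda \cap \Lambda^+) + \Lambda^-$ is optimal, and it lies in the required range.

Consider the partitioned matrix $E$ induced by $T$ from
\[
    \{ x \in \chi^{-1} X_0 : Cx \text{ is polynomial} \} \,/\, \chi X_0
    \qquad \text{to} \qquad
    \chi^{-1} Y_0 \,/\, (\chi Y_0 + B\, \R[s]^m),
\]
where $m$ is the number of inputs.
Both spaces split over the blocks, and a block of size $k$ contributes dimension at most $2nk$.
The admissible pairs between $\chi \Lambda_0$ and $\chi^{-1} \Lambda_0$ correspond to the $s$-invariant subrepresentations $W$ of $E$.
By \eqref{eq:ord}, the order is a constant minus $\sigma(W)$.
Multiplication by $s$ is an endomorphism of $E$, so the minimum maximizer is $s$-invariant by Lemma~\ref{lem:endo}.
We find it by Lemma~\ref{lem:ios}.

Finally, each of the resulting lattices, multiplied by $\chi$, lies between $\chi^2 \R[s]^k$ and $\R[s]^k$.
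It has a triangular basis with entries of degree at most $2n$, which Gaussian elimination on coefficient vectors finds.
These bases, divided by $\chi$, are the blocks of $L$ and $P$.
\end{proof}

\subsection{Comparison with the McMillan degree}\label{subsec:main}
Fix an integer $g \ge 3$ and a set $S \subseteq N_0$ that meets every cycle of length less than $g$.
Let $n_S$ be the sum of $\alpha(i)$ over the subsystems at distance less than $g$ from $S$.
If $G$ has girth at least $g$, we can take $S = \emptyset$, and then $n_S = 0$.

\begin{theorem}\label{thm:main}
Every networked LTI system satisfies
\[
    \mu \le \nu \le \mu + \frac{9 \rho}{g-1} + 2 n_S .
\]
In particular, $\nu = \mu$ if $G$ is a forest.
\end{theorem}

The proof converts the McMillan degree into the rank of a constant block matrix on $N$.
Write $D = sI - \tilde A$ and $\chi = \det D$, so that $T = D^\flat$.
Define
\[
    \pi \colon \R[s]^n \to \R^n, \qquad \sum_k s^k \xi_k \mapsto \sum_k \tilde A^k \xi_k .
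\]
This map is onto, has kernel $D\, \R[s]^n$, and turns multiplication by $s$ into $\tilde A$.
Hence
\[
    \cN := D^{-1} \pi^{-1}(\cU) = \R[s]^n + \{ D^{-1} \xi : \xi \in \cU \}
\]
is an $\R[s]$-module, and $\dim \cN / \R[s]^n = \dim \cU$.
Regard $\R[s]^{\alpha(i)}$ as the $i$th summand of $\R[s]^n$, and define the lattices
\begin{align*}
    X_i^- &= \chi\, \R[s]^{\alpha(i)}, &
    X_i^+ &= \{ x_i : x \in \cN \}, \\
    Y_i^- &= \{ y \in \R[s]^{\alpha(i)} : \pi(y) \in \cC \}, &
    Y_i^+ &= \chi^{-1} \R[s]^{\alpha(i)} .
\end{align*}
We write $X^\pm$ and $Y^\pm$ for their direct sums.
The Cayley--Hamilton theorem and Cramer's rule give
\[
    X_i^- \le Y_i^- \le \R[s]^{\alpha(i)} \le X_i^+ \le Y_i^+ .
\]
Since $D$ is polynomial, $D_{ij} X_j^- \le X_i^- \le Y_i^-$ and $D_{ij} X_j^+ \le D_{ij} Y_j^+ \le Y_i^+$.
So $D$ induces a finite-dimensional block matrix $M$ on $N$, with blocks
\[
    M_{ij} \colon X_j^+ / X_j^- \to Y_i^+ / Y_i^- .
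\]

\begin{lemma}\label{lem:identity}
On an arbitrary network, the matrix $M$ satisfies
\[
    \mu = n - \rho + \rank M, \qquad \nu \le n - \rho + \lrk M, \qquad \lrk M \le \rho .
\]
\end{lemma}
\begin{proof}
We start with the properties of $Y^-$ and $X^+$.
The map $\pi$ sends $\R[s]^{\alpha(i)}$ onto $\langle V(i) \rangle$, so $\dim \R[s]^{\alpha(i)} / Y_i^- = r_i^c$.
Each column of $\tilde B$ lies in $\cC$ and in a single $V(i)$, and hence in $Y^-$.
It follows that $\pi(Y^-) = \cC$.

For $\xi \in \cU$, the vector $D^{-1} \xi$ is strictly proper.
Its $i$th block vanishes exactly when $\xi$ remains unobservable after $i$ is fully sensed.
Thus $\dim X_i^+ / \R[s]^{\alpha(i)} = r_i^o$.
Also $C(i) (D^{-1} \xi)_i = 0$ for every $i$, so $\tilde C X^+$ consists of polynomial vectors.
In particular,
\begin{equation}\label{eq:degs}
    \deg Y^- = -\rho_c, \qquad \deg X^+ = \rho_o .
\end{equation}

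We claim that
\begin{equation}\label{eq:N}
    X^+ \cap D^{-1} \R[s]^n = \cN .
\end{equation}
Clearly $\cN$ is contained in the left side.
Conversely, let $x \in X^+$ with $Dx$ polynomial, and put $\xi = \pi(Dx)$.
Then $x - D^{-1} \xi$ is polynomial, and so $\tilde C D^{-1} \xi$ is polynomial.
It is also strictly proper, hence zero.
Therefore $\xi \in \cU$ and $x \in \cN$.

\emph{[First assertion]}
The image of $M$ is $J / Y^-$, where $J = D X^+ + Y^-$.
By \eqref{eq:N},
\[
    \dim J / (J \cap \R[s]^n) = \dim (D X^+ + \R[s]^n)/\R[s]^n = \dim X^+ / \cN = \rho_o - \dim \cU .
\]
Since $Y^- \le \R[s]^n$, equation \eqref{eq:N} also gives
\[
    J \cap \R[s]^n = D \cN + Y^- = \pi^{-1}(\cU) + Y^- = \pi^{-1}(\cU + \cC).
\]
This space has codimension $n - \dim(\cU + \cC)$ in $\R[s]^n$, while $Y^-$ has codimension $\rho_c$.
Adding the two contributions and using \eqref{eq:mu}, we obtain
\[
    \rank M = (\rho_o - \dim \cU) + (\rho_c - n + \dim(\cU + \cC)) = \rho - n + \mu .
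\]

\emph{[Second assertion]}
Let $\underline\Lambda$ be the pair of lattices in which $x_i$ ranges over $X_i^-$, each $z_{ij}$ and the row $i^-$ range over $Y_i^-$, and the row $e = \{i,j\}$ ranges over $Y_i^- \oplus Y_j^-$.
Define $\overline\Lambda$ in the same way from $X^+$ and $Y^+$.
Then $M^\flat$ is the partitioned matrix induced by $T$ on $\overline\Lambda / \underline\Lambda$.
Its minimum maximizer $W$ is $s$-invariant by Lemma~\ref{lem:endo}.
So the preimage $\Lambda = (X,Y)$ of $W$ in $\overline\Lambda$ is a pair of lattices with $TX \le Y$.
It is admissible, because $Y^-$ contains the columns of $\tilde B$ and $\tilde C X^+$ is polynomial.

In $\underline\Lambda$, the degrees of the $z$-summands cancel those of the link rows.
By \eqref{eq:ord} and \eqref{eq:degs},
\[
    \ord \Lambda = n + \deg Y^- - \deg X^- - \sigma(W)
    = n - \rho + \dim X^+/X^- - \delta(M^\flat)
    = n - \rho + \lrk M .
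\]

\emph{[Third assertion]}
Apply Lemma~\ref{lem:cover} to the subspaces $\R[s]^{\alpha(i)} / X_i^-$ and $\R[s]^{\alpha(i)} / Y_i^-$.
The former has codimension $r_i^o$ and the latter has dimension $r_i^c$.
\end{proof}

The other ingredient is the following estimate, proved in Section~\ref{sec:rank}.

\begin{proposition}\label{prop:rank}
Let $M$ be a finite-dimensional block matrix on $N$.
If the links that carry a nonzero block contain no cycle of length less than $g$, then
\[
    \lrk M - \rank M \le \frac{8}{g-1} \lrk M .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is in Lemma~\ref{lem:kalman}.
For the upper bound, let $S_t$ be the set of subsystems at distance exactly $t$ from $S$.
Choose $t \in \{1, \dots, g-1\}$ with
\[
    \sum_{i \in S_t} (r_i^c + r_i^o) \le \frac{\rho}{g-1}.
\]
Fully actuate and sense all subsystems in $S_0 \cup \dots \cup S_t$, and mark the data of the new system by primes.
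Every pair that is admissible for the new system is admissible for the old one, so $\nu \le \nu'$.
We also have $\rho' \le \rho$.

The subspace
\[
    \cC + \sum_{i \in S_t} \langle V(i) \rangle + \sum_{i \in S_0 \cup \dots \cup S_{t-1}} V(i)
\]
is $\tilde A$-invariant, so it equals $\cC'$.
Thus $\dim \cC' - \dim \cC \le \sum_{i \in S_t} r_i^c + n_S$.
The transposed argument gives the corresponding bound for $\cU^\perp$.
The rank of the pairing on $\cU^\perp \times \cC$ grows by at most the sum of these increases, so
\[
    \mu' \le \mu + \frac{\rho}{g-1} + 2 n_S .
\]

In the new system, $X_i^+ = Y_i^- = \R[s]^{\alpha(i)}$ for $i \in S_0 \cup S_1$.
Hence $M'_{ij} = 0$ whenever $i, j \in S_0 \cup S_1$, and no link incident with $S$ carries a nonzero block.
Lemma~\ref{lem:identity} and Proposition~\ref{prop:rank} now give
\[
    \nu' - \mu' \le \lrk M' - \rank M' \le \frac{8 \rho'}{g-1} .
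\]
Together these inequalities prove the bound.
For a forest, take $S = \emptyset$ and let $g \to \infty$.
\end{proof}

The theorem contains a statement about controllability alone.
Let $\nu_c$ be the least order of an admissible pair below $\Lambda_0$, so that dynamic controllability means $\nu_c = n$.

\begin{corollary}\label{cor:ctrl}
We have $\dim \cC \le \nu_c \le \dim \cC + 9 \rho_c / (g-1) + 2 n_S$.
In particular, on a forest, dynamic controllability is equivalent to ordinary controllability.
\end{corollary}
\begin{proof}
None of these quantities depends on the outputs, so let $\tilde C = I$.
Then $\mu = \dim \cC$ and $\rho = \rho_c$, and it remains to show that $\nu = \nu_c$.
Let $(X,Y) \ge \Lambda_0$ be admissible, and let $(x,z) \in X$ have a polynomial image under $T$.
The output condition makes $x$ polynomial, and the link rows then make $z$ polynomial.
So $T$ embeds $X/X_0$ in $Y/Y_0$, and $(X,Y)$ has order at least $n$.
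By \eqref{eq:modular}, $\ord(\Lambda \cap \Lambda_0) \le \ord \Lambda$ for every admissible $\Lambda$.
\end{proof}

\subsection{Random actuators and sensors}\label{subsec:random}
Fix a networked LTI system, with any inputs and outputs it may already have.
Give each subsystem $i$ a finite family of \emph{candidate actuators}, which are input matrices whose images together span $V(i)$.
Give it also a finite family of \emph{candidate sensors}, which are output matrices whose kernels intersect in zero.
For example, there may be one candidate of each kind for every state variable.

We say that actuators and sensors are \emph{placed at density $p$} if each candidate is installed with probability at least $p > 0$, the actuators independently of one another and the sensors independently of one another.
Actuators and sensors may depend on each other, so they may be collocated.

\begin{theorem}\label{thm:random}
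If actuators and sensors are placed at density $p$, then
\[
    \Ex[\nu - \mu] \le \frac{18\, n}{p\,(g-1)} + 2 n_S, \qquad
    \Ex[\nu_c - \dim \cC] \le \frac{9\, n}{p\,(g-1)} + 2 n_S .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, Corollary~\ref{cor:ctrl}, and transposition, it suffices to show that $\Ex \rho_c \le n/p$.
Let $f(J)$ be the Kalman rank when the set $J$ of candidate actuators is installed.
It is the dimension of a sum of subspaces indexed by $J$ and one fixed subspace, so $f$ is monotone and submodular.
Installing all candidates at $i$ has the same effect as fully actuating $i$.
Submodularity therefore gives
\[
    \rho_c \le \sum_b \bigl( f(J \cup \{b\}) - f(J) \bigr), \qquad
    \sum_b \bigl( f(J) - f(J \setminus \{b\}) \bigr) \le f(J) - f(\emptyset) \le n,
\]
where $b$ runs over all candidate actuators.

Let $p_b \ge p$ be the probability that $b$ is installed, and put $\Delta_b = \Ex[f(J \cup \{b\}) - f(J \setminus \{b\})]$.
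By independence, the $b$th terms of the two sums have expectations $(1 - p_b) \Delta_b$ and $p_b \Delta_b$.
Hence $\Ex \rho_c \le \sum_b \Delta_b \le n/p$.
\end{proof}

\begin{corollary}\label{cor:er}
Let $G$ be the Erd\H{o}s--R\'enyi graph on $\ell$ vertices with edge probability $d/\ell$, where $d$ is fixed.
Let the directions of the links, the matrices, and the dimensions $1 \le \alpha(i) \le \alpha_{\max}$ depend arbitrarily on $G$, where $\alpha_{\max}$ is fixed.
If actuators and sensors are then placed at density $p$, both expectations in Theorem~\ref{thm:random} are $O(\ell / (p \log \ell))$.
\end{corollary}
\begin{proof}
Take $g = \lfloor \log \ell / (4 \log (d+2)) \rfloor$, and let $S$ be the set of vertices on cycles of length less than $g$.
A vertex at distance $t$ from $S$ is the root of a subgraph formed by a path of length $t$ and a cycle of some length $c < g$.
This subgraph has $c + t$ vertices and $c + t$ edges, so the expected number of rooted copies is at most $d^{c+t}$.
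Hence $\Ex n_S \le \alpha_{\max}\, g^2 (d+2)^{2g} \le \alpha_{\max}\, g^2 \sqrt{\ell}$.
Apply Theorem~\ref{thm:random} conditionally on $G$.
\end{proof}

\begin{remark}
A greedy choice can replace the random one.
Given $\theta \in (0,1]$, fully actuate and sense a subsystem with $r_i^c + r_i^o > 2n/(\theta |N_0|)$, and repeat while there is one.
Each step increases $\dim \cC - \dim \cU \in [-n, n]$ by more than this threshold, so there are at most $\theta |N_0|$ steps.
The final system has $\rho \le 2n/\theta$.
\end{remark}

\subsection{Exact and structural controllability}\label{subsec:generic}
Replace $V(a)$ by $c_a V(a)$ on each one-way arc $a$, where the $c_a$ are nonzero scalars.
Let $\mu_{\mathrm{gen}}$ and $\kappa_{\mathrm{gen}}$ be the largest McMillan degree and the largest Kalman rank over all such gains.
They are ranks of matrices that are polynomial in the gains, so they are attained generically.

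\begin{corollary}\label{cor:generic}
For every networked LTI system,
\[
    \mu \le \mu_{\mathrm{gen}} \le \nu, \qquad \dim \cC \le \kappa_{\mathrm{gen}} \le \nu_c .
\]
Hence the bounds of Sections~\ref{subsec:main} and~\ref{subsec:random}, under their respective assumptions, also hold for $\mu_{\mathrm{gen}} - \mu$ and $\kappa_{\mathrm{gen}} - \dim \cC$.
\end{corollary}
\begin{proof}
A one-way arc $j \to i$ is the only contribution to the block of $T$ from $j^+$ to $i^-$.
Multiplying this block by a nonzero constant changes neither the admissible pairs nor $\deg \det T = n$.
So $\nu$ and $\nu_c$ do not depend on the gains, and the lower bounds in Theorem~\ref{thm:main} and Corollary~\ref{cor:ctrl} apply to every choice.
\end{proof}

For scalar subsystems with $A(i) = 0$, nonzero $V(a)$, and no two-way links, $\kappa_{\mathrm{gen}}$ is Hosoe's graph-theoretic generic dimension~\cite{Hos80}.
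On an oriented sparse random graph with a fixed positive density of random driver nodes, that dimension is therefore correct up to $O(n/\log n)$ in expectation.
This holds for any nonzero gains chosen before the drivers, including all gains equal to one.

\begin{remark}[Sharpness]\label{rem:sharp}
Take two directed cycles of length $g$ and a root with an input and an arc into each cycle.
Let all subsystems be scalar, with $A(i) = 0$, $V(a) = 1$, and $\tilde C = I$.
Here $n = 2g+1$.
The controllable subspace consists of the states that agree on the two cycles, so $\mu = g+1$.
Doubling the gain of one cycle arc makes the system controllable, so $\nu = n$ by Corollary~\ref{cor:generic}.

Each cycle vertex has $r_i^c = g$, and therefore $\nu - \mu = g = \rho/(2g)$.
Thus Theorem~\ref{thm:main} is tight up to the constant, and $\rho$ cannot be replaced by $n$.
If each vertex is additionally actuated with probability $p$, then $\Ex[\nu - \mu] \ge (1-p)^{2g}\, n/3$.
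So no bound of the form $o(n)$ holds when $g \to \infty$ with $pg$ bounded.
We do not know whether the rate $1/(pg)$ in Theorem~\ref{thm:random} is optimal.
\end{remark}

\section{On block matrices on networks of large girth}\label{sec:rank}
In this section we prove Proposition~\ref{prop:rank}.
Let $M$ be a finite-dimensional block matrix on $N$, and give all $X_i$ and $Y_i$ inner products.
Write $X = \bigoplus_i X_i$ and $Y = \bigoplus_i Y_i$.
We assume that $G$ is connected; otherwise, all quantities below are summed over the components.

Let $\cT$ be the universal covering tree of $G$, and let $\Gamma$ be its deck group.
Spaces and blocks lift to $\cT$.
The lifted blocks define a bounded $\Gamma$-equivariant operator $\hat M \colon \ell^2(X) \to \ell^2(Y)$ between the spaces of square-summable families, by
\[
    (\hat M f)_u = M_{uu} f_u + \sum_{v \sim u} M_{uv} f_v .
\]
For a closed $\Gamma$-invariant subspace $\cK$ with orthogonal projection $\Pi$, the von Neumann dimension is $\dim_\Gamma \cK = \sum_u \tr \Pi_{uu}$, where $u$ runs over one lift of each vertex of $G$.
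Thus $\dim_\Gamma \ell^2(X) = \dim X$.
We use two standard facts~\cite[Section~1.1]{Luc02}, which pass to real spaces by complexification:
\begin{itemize}
    \item[(D1)] $\dim_\Gamma$ is strictly increasing with respect to inclusion;
    \item[(D2)] a bounded equivariant map $\Phi$ on $\cK$ satisfies $\dim_\Gamma \cK = \dim_\Gamma \ker \Phi + \dim_\Gamma \overline{\im \Phi}$.
\end{itemize}

The first lemma is a form of known results on free groups~\cite{Lin93,Fri15,MSY23}.
We include a direct proof.

\begin{lemma}\label{lem:tree}
We have $\dim_\Gamma \ker \hat M = \delta(M^\flat)$.
\end{lemma}
\begin{proof}
Let $E = M^\flat$.
Its bipartite graph arises from $G$ by stretching each vertex $i$ into an edge $i^+ i^-$ and subdividing the two-way links.
Its universal cover arises from $\cT$ in the same way and has the same deck group.
Forgetting $z$ is a bounded equivariant bijection from $\cK := \ker \hat E$ to $\ker \hat M$.
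By (D2), it suffices to prove that $\dim_\Gamma \cK = \delta(E)$.

For a subrepresentation $W$, let $\hat E_W$ be the lift of the restriction of $E$ to $W$.
By (D2),
\[
    \dim_\Gamma \cK \ge \dim_\Gamma \ker \hat E_W \ge \sigma(W).
\]
Equality holds throughout if $\ker \hat E_W = \cK$ and $\hat E_W$ has dense image.
We construct such a $W$.
For a column vertex $v$ of the cover, put $W(v) = \{ f_v : f \in \cK \}$.
For a row vertex $u$, put $W(u) = \sum_{v \sim u} E_{uv} W(v)$.
These spaces are $\Gamma$-invariant, so they define a subrepresentation of $E$, and $\ker \hat E_W = \cK$.

Let $y$ be a square-summable family with $y_u \in W(u)$ that is orthogonal to the image of $\hat E_W$.
Let $f \in \cK$, and assign the number $\varphi(uv) = \langle E_{uv} f_v, y_u \rangle$ to each edge of the cover.
By the Cauchy--Schwarz inequality, $\varphi$ is absolutely summable.
Its sum at a row vertex is zero because $\hat E f = 0$.
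Its sum at a column vertex $v$ is zero because $y$ is orthogonal to the image of $f_v \in W(v)$.

Delete an edge $uv$, and take the component of the tree that contains $v$.
Add the zero sums at its column vertices and subtract those at its row vertices.
Every edge cancels except $uv$, so $\varphi(uv) = 0$.
Since $f$ was arbitrary, $y_u$ is orthogonal to each $E_{uv} W(v)$, and hence to $W(u)$.
Therefore $y = 0$, and the image is dense.
\end{proof}

The second lemma compares the finite kernel with the kernel on the tree.
Its proof sums an energy inequality over disjoint cuts, as in the method of Nash-Williams~\cite{NW59}.

\begin{lemma}\label{lem:energy}
Under the assumption of Proposition~\ref{prop:rank}, and with $k = \lfloor g/2 \rfloor$,
\[
    \dim \ker M \le \dim_\Gamma \ker \hat M + \frac{2}{k} (\dim X + \dim Y).
\]
\end{lemma}
\begin{proof}
Delete the links whose blocks are zero.
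The operator $\hat M$ is an orthogonal sum of copies of the lifts belonging to the remaining components, so $\dim_\Gamma \ker \hat M$ is unchanged.
We may thus assume that $G$ is connected and has girth at least $g$.
We may also assume that it has a link, since otherwise $\hat M = M$.

Fix $\eps > 0$.
For $f \in \ell^2(X)$, put
\[
    \cE_v(f) = \eps |f_v|^2 + |(\hat M f)_v|^2, \qquad \cE(f) = \sum_{v \in \cT} \cE_v(f).
\]
Let $\cH$ be $\ell^2(X)$ with the equivalent Hilbert norm $\sqrt{\cE}$.
The \emph{trace} of a nonnegative quadratic form on a Hilbert space is the sum of its values on an orthonormal basis.

\emph{[Step 1: local forms]}
For a vertex $u$ of $\cT$ and $\xi \in X_u$, let $F_u \xi$ minimize $\cE(f)$ subject to $f_u = \xi$, and let $h_u(\xi)$ be the minimum.
The map $f \mapsto F_u f_u$ is the orthogonal projection of $\cH$ with kernel $\cH_u^0 = \{ f : f_u = 0 \}$.
Hence
\begin{equation}\label{eq:trace-h}
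    \tr_\cH \bigl( f \mapsto h_u(f_u) \bigr) = \dim X_u .
\end{equation}

For a neighbor $c$ of $u$, let $\cT_c$ be the component of $\cT - u$ containing $c$.
Let $\cH_c$ be the space of square-summable families supported on $\cT_c$, with squared norm $\sum_{v \in \cT_c} \cE_v$.
Define
\[
    Z_c \colon \cH_c \to Y_u, \quad \gamma \mapsto M_{uc} \gamma_c, \qquad
    R_c = Z_c Z_c^*, \qquad K = I + \sum_{c \sim u} R_c .
\]
For a neighbor $w$ of $u$ and $\zeta \in Y_u$, the least-squares formula gives
\begin{equation}\label{eq:ls}
    \min_{\gamma^c \in \cH_c\ (c \ne w)} \Bigl\{ \sum_{c \ne w} \|\gamma^c\|^2 + \Bigl| \zeta + \sum_{c \ne w} Z_c \gamma^c \Bigr|^2 \Bigr\}
    = \langle (K - R_w)^{-1} \zeta, \zeta \rangle .
\end{equation}
Let $q_{uw}(\xi, \eta)$ be this value at $\zeta = M_{uw} (\eta - (F_u \xi)_w)$, where $\xi \in X_u$ and $\eta \in X_w$.

The form $f \mapsto q_{uw}(f_u, f_w)$ vanishes on the image of $F_u$, so its trace can be computed on $\cH_u^0 = \bigoplus_c \cH_c$.
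On this space $\zeta = Z_w \gamma^w$, and $\cE$ is represented by $I + Z^* Z$, where $Z \gamma = \sum_c Z_c \gamma^c$.
Since $(I + Z^* Z)^{-1} = I - Z^* K^{-1} Z$, the trace is
\[
    \tr \bigl( (K - R_w)^{-1} (R_w - R_w K^{-1} R_w) \bigr)
    = \tr \bigl( (K - R_w)^{-1} R_w K^{-1} (K - R_w) \bigr)
    = \tr (R_w K^{-1}).
\]
Summing over $w$, we obtain
\begin{equation}\label{eq:trace-q}
    \sum_{w \sim u} \tr_\cH \bigl( f \mapsto q_{uw}(f_u, f_w) \bigr) = \tr (I - K^{-1}) \le \dim Y_u .
\end{equation}

The forms $h_u$ and $q_{uw}$ are $\Gamma$-invariant and descend to $G$.
Define a positive definite form on $X$ by
\begin{equation}\label{eq:Omega}
    \Omega(x) = \sum_i \Bigl( k \eps |x_i|^2 + 2 h_i(x_i) + 2 \sum_{j \sim i} q_{ij}(x_i, x_j) \Bigr).
\end{equation}

\emph{[Step 2: cutting off a kernel vector]}
Let $x \in \ker M$.
Its lift $\hat x$ satisfies every row of $\hat M$, although it need not be square-summable.
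Fix an edge $\{o, o'\}$ of $\cT$.
We claim that there is $f \in \cH$ with
\begin{equation}\label{eq:cut}
    f_o = \hat x_o, \qquad f_{o'} = \hat x_{o'}, \qquad \cE(f) \le \Omega(x)/k .
\end{equation}

The \emph{level} of a vertex is its distance from $\{o, o'\}$.
Its \emph{parent} is its neighbor of smaller level, except that $o$ and $o'$ are each other's parents.
For $0 \le t < k$, define $f^{(t)}$ to be $\hat x$ on the levels below $t$.
For a vertex $u$ of level $t$ with parent $w$, define it on the branch $\{u\} \cup \bigcup_{c \ne w} \cT_c$ to be
\[
    F_u \hat x_u + \sum_{c \ne w} \gamma^c,
\]
where $(\gamma^c)$ attains the minimum in \eqref{eq:ls} for $\zeta = M_{uw} (\hat x_w - (F_u \hat x_u)_w)$.

Then $f^{(t)} \in \cH$ agrees with $\hat x$ on all levels up to $t$.
So its rows vanish on the levels below $t$.
Its row at $u$ is
\[
    (\hat M F_u \hat x_u)_u + \zeta + \sum_{c \ne w} Z_c \gamma^c,
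\]
and its rows on $\cT_c$ are those of $F_u \hat x_u + \gamma^c$.
By the inequality $|a+b|^2 \le 2|a|^2 + 2|b|^2$, the sum of $\cE_v(f^{(t)})$ over the branch is at most $2 h_u(\hat x_u) + 2 q_{uw}(\hat x_u, \hat x_w)$.

Two vertices of level less than $k$ are at distance at most $2k - 1 < g$, so distinct ones lie over distinct vertices of $G$.
Hence the levels below $t$ contribute at most $\eps |x|^2$ to $\cE(f^{(t)})$.
Moreover, as $t$ varies, each term $h_i$ or $q_{ij}$ of \eqref{eq:Omega} is used at most once.
Thus $\sum_{t < k} \cE(f^{(t)}) \le \Omega(x)$, and one of the $f^{(t)}$ satisfies \eqref{eq:cut}.

\emph{[Step 3: comparing traces]}
Give $\ker M$ the norm $\sqrt{\Omega}$.
Let $\Phi$ and $\Psi$ be the evaluations at $\{o, o'\}$ on $\ker M$ and on $\cH$, respectively.
The solution of $\Psi f = \Phi x$ of least norm is linear in $x$.
So \eqref{eq:cut} gives $\Phi = \Psi J$ with $\|J\|^2 \le 1/k$, and hence $\Phi \Phi^* \preceq \Psi \Psi^* / k$.

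Consequently, if a nonnegative form depends only on the values at the ends of one link, its trace on $\ker M$ is at most $1/k$ times the trace on $\cH$ of a lift of it.
Every term of \eqref{eq:Omega} is such a form, and $\Omega$ has trace $\dim \ker M$.
By \eqref{eq:trace-h} and \eqref{eq:trace-q},
\[
    \dim \ker M \le \sum_u \tr \bigl[ \eps (\eps I + \hat M^* \hat M)^{-1} \bigr]_{uu} + \frac{2}{k} (\dim X + \dim Y),
\]
where $u$ runs over one lift of each vertex.
As $\eps \to 0$, the operator in brackets converges strongly to the orthogonal projection onto $\ker \hat M$.
This proves the lemma.
\end{proof}

It remains to replace the dimensions in this estimate by the local rank.

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
By Lemma~\ref{lem:tree}, every block matrix satisfies $\lrk M = \dim X - \dim_\Gamma \ker \hat M$, and this number is an integer.
By (D2) it equals $\dim_\Gamma \overline{\im \hat M}$, so $M$ and its transpose have the same local rank.

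Let $r = \lrk M$, and fix orthonormal bases of all $X_i$ and $Y_i$.
Go through the scalar rows of $M$, and keep a row if adding it strictly decreases the kernel of the lift of the rows kept so far.
At the end, this kernel is $\ker \hat M$.
By (D1) and integrality, each kept row raises the local rank by at least one, so at most $r$ rows are kept.
Repeat the procedure for the transpose of the resulting matrix.
We obtain a submatrix $M'$ with at most $r$ rows, at most $r$ columns, and $\lrk M' = r$.

The matrix $M'$ also satisfies the girth assumption.
Lemma~\ref{lem:energy} gives
\[
    \rank M \ge \rank M' \ge r - \frac{4r}{\lfloor g/2 \rfloor} \ge r - \frac{8r}{g-1}. \qedhere
\]
\end{proof}

\begin{thebibliography}{DGOS18}
\small

\bibitem[Bad08]{Bad08}
M.~Bader. Quivers, geometric invariant theory, and moduli of linear dynamical systems. \emph{Linear Algebra Appl.}, 428, 2008.

\bibitem[BGM20]{BGM20}
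J.~Banks, J.~Garza-Vargas, and S.~Mukherjee. Point spectrum of periodic operators on universal covering trees. arXiv:2008.03318, 2020.

\bibitem[CEG+19]{CEG19}
A.~Coja-Oghlan, A.~A. Erg\"ur, P.~Gao, S.~Hetterich, and M.~Rolvien. The rank of sparse random matrices. arXiv:1906.05757, 2019.

\bibitem[DGOS18]{DGOS18}
Z.~Dvir, A.~Garg, R.~Oliveira, and J.~Solymosi. Rank bounds for design matrices with block entries and geometric applications. \emph{Discrete Analysis}, 2018. arXiv:1610.08923.

\bibitem[FG13]{FG13}
G.~D. Forney, Jr. and H.~Gluesing-Luerssen. Codes on graphs: observability, controllability, and local reducibility. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem[Fri15]{Fri15}
J.~Friedman. Sheaves on graphs, their homological invariants, and a proof of the Hanna Neumann conjecture. \emph{Mem. Amer. Math. Soc.}, 233, 2015. arXiv:1105.0129.

\bibitem[Hir19]{Hir19}
H.~Hirai. Computing the degree of determinants via discrete convex optimization on Euclidean buildings. \emph{SIAM J. Appl. Algebra Geom.}, 3, 2019.

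\bibitem[Hos80]{Hos80}
S.~Hosoe. Determination of generic dimensions of controllable subspaces and its application. \emph{IEEE Trans. Automat. Control}, 25, 1980.

\bibitem[IIM94]{IIM94}
H.~Ito, S.~Iwata, and K.~Murota. Block-triangularizations of partitioned matrices under similarity/equivalence transformations. \emph{SIAM J. Matrix Anal. Appl.}, 15, 1994.

\bibitem[IOS25]{IOS25}
Y.~Iwamasa, T.~Oki, and T.~Soma. Algorithmic aspects of semistability of quiver representations. arXiv:2407.06493, version of May 2025.

\bibitem[IQS18]{IQS18}
G.~Ivanyos, Y.~Qiao, and K.~V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Comput. Complexity}, 27, 2018.

\bibitem[JZ19]{JZ19}
A.~Jaikin-Zapirain. The base change in the Atiyah and the L\"uck approximation conjectures. \emph{Geom. Funct. Anal.}, 29, 2019.

\bibitem[Kin94]{Kin94}
A.~D. King. Moduli of representations of finite dimensional algebras. \emph{Quart. J. Math.}, 45, 1994.

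\bibitem[Lin74]{Lin74}
C.-T. Lin. Structural controllability. \emph{IEEE Trans. Automat. Control}, 19, 1974.

\bibitem[Lin93]{Lin93}
P.~A. Linnell. Division rings and group von Neumann algebras. \emph{Forum Math.}, 5, 1993.

\bibitem[LKR13]{LKR13}
L.~Lessard, M.~Kristalny, and A.~Rantzer. On structured realizability and stabilizability of linear systems. In \emph{American Control Conference}, 2013. arXiv:1212.1839.

\bibitem[LSB11]{LSB11}
Y.-Y. Liu, J.-J. Slotine, and A.-L. Barab\'asi. Controllability of complex networks. \emph{Nature}, 473, 2011.

\bibitem[L\"uc02]{Luc02}
W.~L\"uck. \emph{$L^2$-Invariants: Theory and Applications to Geometry and $K$-Theory}. Springer, 2002.

\bibitem[MS26]{MS26}
K.~Murota and T.~Soma. Quiver semistability and structured Kalman decompositions for networked linear dynamical systems. arXiv:2608.29871, 2026.

\bibitem[MSY23]{MSY23}
T.~Mai, R.~Speicher, and S.~Yin. The free field: realization via unbounded operators and Atiyah property. \emph{J. Funct. Anal.}, 285, 2023.

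\bibitem[NW59]{NW59}
C.~St.~J.~A. Nash-Williams. Random walk and electric currents in networks. \emph{Proc. Cambridge Philos. Soc.}, 55, 1959.

\bibitem[Ran18]{Ran18}
A.~Rantzer. Realizability and internal model control on networks. arXiv:1812.07748, 2018.

\bibitem[Ros70]{Ros70}
H.~H. Rosenbrock. \emph{State-Space and Multivariable Theory}. Nelson, 1970.

\bibitem[YZD+13]{YZD13}
Z.~Yuan, C.~Zhao, Z.~Di, W.-X. Wang, and Y.-C. Lai. Exact controllability of complex networks. \emph{Nature Commun.}, 4, 2013.

\end{thebibliography}
\end{document}
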